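# An Uncertainty Principle for Neural Control of High-Dimensional Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural control method of Gaby, Ye and Zhou solves an evolution PDE by learning a vector field on the parameter space of a neural network. We determine how small its training loss can be for high-dimensional semilinear heat equations when the parameters are sampled from a cube. For one hidden layer of subexponential width, the minimal relative loss converges to the deficit of the activation's derivative in Heisenberg's inequality. This deficit is $(4\pi^2-39)/(4\pi^2-24)$ for tanh and vanishes only for error functions. It is attained by linear weight decay, so training gains nothing to leading order. For width $e^{\alpha d}$ in dimension $d$, we express the limit through the entropy of a sinc kernel. Unless the activation is an error function, the relative loss tends to zero exactly when the width is superexponential. We also prove a positive lower bound for tanh networks of any fixed depth and polynomial width under polynomially bounded controls.

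## 1. Introduction

Consider an evolution equation $\partial_tu=F[u]$ on $\Omega=(0,1)^d$ and a neural network $u_\theta$ with parameters $\theta\in\Theta\subset\mathbb R^m$. Gaby, Ye and Zhou [7] approximate the solution operator by the flow of a single ODE $\dot\theta=V(\theta)$. The control field $V$ is trained to minimize

$$
\ell(V)=\mathbb E\,\big\|\nabla_\theta u_\theta\cdot V(\theta)-F[u_\theta]\big\|_{L^2(\Omega)}^2,\qquad \theta\ \text{uniform on }\Theta. \tag{1.1}
$$

Their error analysis assumes that $F[u_\theta]$ is close to the tangent space of the model. They remark that the minimum of (1.1) is often unknown [7, Section 4.1].

Their transport experiment succeeds on the full cube $\Theta=[-1,1]^m$. For parabolic equations they use neighborhoods of previously fitted parameters instead. This raises a question: *what is the minimum of (1.1) on the cube for the heat equation, and how large must the network be to make it small?* Our answer has three parts.

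1. For one hidden layer of width $N=e^{o(d)}$ and a sigmoidal activation $\sigma$, the minimal relative loss tends to
$$
1-\frac{\big(\int\sigma'^2\big)^2}{4\int z^2\sigma'^2\,\int\sigma''^2}.
$$
An explicit linear field attains this value (Corollary 3.6). For tanh, the relative root-mean-square residual stays at about $17.6\%$.

2. For $N=e^{(\alpha+o(1))d}$, we find the exact limit for all but at most countably many $\alpha$, with two-sided bounds at the others (Theorem 3.5). The lower bound is positive for every finite $\alpha$ unless $\sigma'$ is a Gaussian.

3. For deep tanh networks of polynomial width, no polynomially bounded field makes the relative loss tend to zero (Theorem 3.9).

Section 2 reviews earlier work, and Section 3 contains the setting, the results and their proofs. Section 4 evaluates the formulas in examples, Section 5 gives two extensions, and Section 6 lists open problems. A local limit lemma is proved in Appendix A.

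## 2. Related Work

### 2.1. Evolving network parameters

Projecting a PDE onto the tangent space of a parametric family is the Dirac–Frenkel principle, whose error is classically bounded by the accumulated projection residual [14]. Neural versions appear in [2, 3]. Zhang et al. [17] discuss the loss of accuracy caused by collapsing tangent spaces. They also recall two cases with zero residual: constant advection, and Gaussian wave packets in quadratic potentials. Grohs and Trödler [9] characterize the parameters at which the differential of a tanh network has full rank.

For neural control, Gaby and Ye [6, Theorem 1] show that the residual can be made arbitrarily small for a sufficiently large network on a specially constructed parameter set.

### 2.2. Approximation by random neurons

Ghorbani, Mei, Misiakiewicz and Montanari [8] show that polynomially many random tangent features approximate a fixed target as well as polynomials of a corresponding degree. For random features, finer asymptotics at polynomial scales are in [10]. Yehudai and Shamir [16] and Kamath, Montasser and Srebro [11] prove exponential lower bounds for approximating one ReLU neuron by features chosen independently of it.

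Two of our tools are known. The effective dimension of a tensor power is governed by an entropy, as in Schumacher's coding theorem [15] and the work of Lifshits and Tulyakova [13] on random fields. The passage from effective dimension to a number of random features is in the spirit of Bach [1].

### 2.3. Differences between the present results and existing ones

The lower bounds above concern targets that are independent of the features. They do not apply to (1.1), because the target $F[u_\theta]$ and the tangent space are built from the same neurons. This dependence can make the residual vanish, as it does for transport.

We separate what a neuron can do for its own Laplacian from what the other neurons can do for it, and we compute both contributions. To our knowledge, this gives the first exact high-dimensional limit of the minimum of (1.1) for a parabolic equation. It also gives exact errors for random features at exponential width, a regime in which [11, 16] provide lower bounds.

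## 3. The Minimal Loss

### 3.1. Reduced-order models and assumptions

We take $u_\theta=Bv_\theta$, where $v_\theta$ is a feed-forward network with $L$ hidden layers of width $N$:

$$
v_\theta=a_0+a\cdot h^L,\qquad h^0=x,\qquad h^l=\sigma(z^l),\qquad z^l=W^lh^{l-1}+b^l .
$$

All parameters are independent and uniform on $[-1,1]$. The factor $B(x)=\prod_j\beta(x_j)$ is given either by $\beta\equiv1$ or by $\beta(s)=\sqrt{30}\,s(1-s)$. The second choice is, up to normalization, the factor used in [7] to impose Dirichlet conditions.

**Assumption A.** $F[u]=\Delta u+f(x,u,\nabla u)$, where $f$ is measurable and $|f(x,u,p)|\le C_f(1+|u|+|p|)$ with $C_f$ independent of $d$.

**Assumption B.** The activation $\sigma$ is odd, and $\phi=\sigma'$ is a Schwartz function with $\int\phi\ne0$. Both $\phi$ and $\hat\phi(\omega)=\int\phi(z)e^{-i\omega z}dz$ decay exponentially.

Assumption B holds for tanh and erf, and it makes $\hat\phi$ real, even and analytic. Both assumptions are in force throughout. Limits are taken as $d\to\infty$, and $c,C$ denote positive constants independent of $d$ and $N$.

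Let $\ell_*$ be the infimum of (1.1) over measurable fields. By truncation and density in $L^2(\Theta)$, it is also the infimum over neural network fields of arbitrary size.

Put $\kappa=\int_0^1\beta'^2$, which is $0$ or $10$. The boundary factor causes a uniform decay at rate $\kappa d$. This decay is reproduced by the field $V_0$ that sets $(\dot a_0,\dot a)=-\kappa d\,(a_0,a)$ and fixes all other parameters. We measure losses relative to $\ell_0=\ell(V_0)$. When $\beta\equiv1$, this is simply $\mathbb E\|F[u_\theta]\|^2_{L^2(\Omega)}$.

Let $\mu$ be the probability measure $\beta^2ds$ on $(0,1)$. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ for the inner product, norm and distance in $\mathcal H=L^2(\mu^{\otimes d})$. We write $(\cdot,\cdot)_{\mathbb R}$ and $\|\cdot\|_{\mathbb R}$ for the Lebesgue pairing and $L^2$ norm on $\mathbb R$. With $g=\nabla B/B$, the product rule gives

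$$
\ell(V_0+U)=\mathbb E\|\nabla_\theta v_\theta\cdot U-\Delta v_\theta-r\|^2,\qquad
r=2g\cdot\nabla v_\theta+\Big(\frac{\Delta B}B+\kappa d\Big)v_\theta+\frac fB. \tag{3.1}
$$

Here $\|g\|^2=\kappa d$, and $\Delta B/B+\kappa d$ is a sum of $d$ independent centered variables of finite variance under $\mu^{\otimes d}$. Since $\mathbb Ev_\theta(x)^2\le CN$ for every $x$, Assumption A yields

$$
\mathbb E\|r\|^2\le C\big(Nd+\mathbb E\|\nabla v_\theta\|^2+\mathbb E\|g\cdot\nabla v_\theta\|^2\big). \tag{3.2}
$$

The following local limit estimate is proved in Appendix A.

**Lemma 3.1.** *Let $y_1,\dots,y_n$ be independent, with a fixed symmetric density supported in $[-1,1]$ and variance $\varsigma^2$. For $w\in[-1,1]^n$ with $|w|^2\ge n/4$ and $t\in\mathbb R$, put*

$$
z=w\cdot y+t,\qquad p=(2\pi\varsigma^2|w|^2)^{-1/2}e^{-t^2/(2\varsigma^2|w|^2)} .
$$

*For a fixed Schwartz function $k$, the following hold as $n\to\infty$, uniformly in $w$, $t$ and unit vectors $\xi$.*

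*(i) $|\mathbb E(\xi\cdot y)^jk(z)|\le Cn^{-1/2}$ for $j=0,\dots,4$.*

*(ii) If $\xi\perp w$, then $\mathbb E(\xi\cdot y)^jk(z)=m_j\,p\int k+o(n^{-1/2})$ for $j=0,1,2$, where $(m_0,m_1,m_2)=(1,0,\varsigma^2)$.*

### 3.2. Analysis for one hidden layer

In this subsection $v_\theta=a_0+\sum_{i=1}^Na_i\sigma(z_i)$ with $z_i=w_i\cdot x+b_i$. We abbreviate $(w,b,z)=(w_1,b_1,z_1)$ and put $y=x-(\frac12,\dots,\frac12)$.

#### 3.2.1. Reduction to a single neuron

When $w$ and $x\sim\mu^{\otimes d}$ are both random, $w\cdot x$ is a sum of $d$ i.i.d. bounded centered variables with a square-integrable density. For such sums, the normalized densities converge uniformly to the Gaussian density [4, XV.5]. Set $p_d=(2\pi\operatorname{Var}(w\cdot x))^{-1/2}\asymp d^{-1/2}$. For large $d$, the density of $w\cdot x$ is at most $2p_d$, and it equals $p_d(1+o(1))$ on compact sets. Hence

$$
\mathbb E\|k(z)\|^2=p_d\big(\|k\|_{\mathbb R}^2+o(1)\big)\qquad\text{for }k\in L^2(\mathbb R). \tag{3.3}
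$$

Define

$$
T_i=\operatorname{span}\{\sigma(z_i),\phi(z_i),x_1\phi(z_i),\dots,x_d\phi(z_i)\},\qquad Q=\mathbb R+T_2+\dots+T_N .
$$

The space $Q$ is independent of $(w,b)$ and has dimension at most $(d+2)N$.

**Lemma 3.2.** *With $Z_d=Nd^2p_d/27$,*

$$
\ell_0=Z_d\big(\|\sigma''\|_{\mathbb R}^2+o(1)\big),\qquad
\ell_*=Z_d\big(p_d^{-1}\,\mathbb E\operatorname{dist}^2(\sigma''(z),T_1+Q)+o(1)\big).
$$

*Proof.* Averaging over the $a_i$ removes all cross terms between neurons. Since $\phi$ is bounded and $\mathbb E(w\cdot g)^2=|g|^2/3$, (3.2) gives $\mathbb E\|r\|^2=O(Nd)$. Moreover $\Delta v_\theta=\sum_ia_i|w_i|^2\sigma''(z_i)$ and $\operatorname{Var}|w_i|^2=O(d)$. Therefore

$$
\mathbb E\Big\|\Delta v_\theta+r-\frac d3\sum_ia_i\sigma''(z_i)\Big\|^2=O(Nd)=o(Z_d). \tag{3.4}
$$

The first claim follows from (3.3) and $\mathbb Ea_i^2=1/3$.

Almost surely all $a_i$ are nonzero. The components of $\nabla_\theta v_\theta$ then span $T_1+Q$, which does not depend on $a$. The pointwise least-squares solution of minimal norm is measurable in $\theta$, so $\ell_*=\mathbb E\operatorname{dist}^2(\Delta v_\theta+r,T_1+Q)$. The second claim follows by applying (3.4), averaging over $a$, and using the exchangeability of the neurons. ∎

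#### 3.2.2. Contribution of the other neurons

Let $\rho_\omega$ be the integral operator on $L^2(\mu)$ with kernel

$$
\frac12\int_{-1}^1e^{i\omega t(s-s')}dt=\frac{\sin\omega(s-s')}{\omega(s-s')}.
$$

It is positive with trace one. Denote its eigenvalues by $\varrho_0\ge\varrho_1\ge\cdots$, and define its entropy

$$
S(\omega)=-\sum_n\varrho_n\log\varrho_n .
$$

For $\beta\equiv1$, the $\varrho_n$ are normalized prolate spheroidal eigenvalues [12]. The random plane wave $e_\omega(x)=e^{i\omega w\cdot x}$ has covariance operator $\rho_\omega^{\otimes d}$, in the sense that $\mathbb E\|Pe_\omega\|^2=\operatorname{tr}(P\rho_\omega^{\otimes d})$ for every fixed orthogonal projection $P$. The next lemma is a locally uniform version of the typical-subspace argument in [13, 15].

**Lemma 3.3.** *The function $S$ is even and continuous, vanishes only at $0$, and tends to infinity as $|\omega|\to\infty$. Let $I\subset\mathbb R$ be compact and $\alpha'>0$.*

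*(i) If $S>\alpha'$ on $I$, then $\mathbb E\|Pe_\omega\|^2\le e^{-cd}$ for all $\omega\in I$ and all fixed orthogonal projections $P$ of rank at most $e^{\alpha'd}$.*

*(ii) If $S<\alpha'$ on $I$, then for each $\omega\in I$ there is a real orthogonal projection $P_\omega$ of rank at most $e^{\alpha'd}$ with $\mathbb E\|e_\omega-P_\omega e_\omega\|^2\le e^{-cd}$.*

*Proof.* Approximating $e^{i\omega ts}$ by its Taylor polynomial of degree $n-1$ in $s$ gives $\varrho_n\le(|\omega|^n/n!)^2$. Each $\varrho_n$ is continuous in $\omega$, so $S$ is continuous. The operator $\rho_\omega=\rho_{-\omega}$ has rank one only for $\omega=0$. Plancherel's theorem gives $\varrho_0\le C/|\omega|$, so $S\ge-\log\varrho_0\to\infty$.

The factorial decay also gives, uniformly for $\omega\in I$ and $|\epsilon|\le1/2$,

$$
\operatorname{tr}\rho_\omega^{1+\epsilon}=1-\epsilon S(\omega)+O(\epsilon^2)\le e^{-\epsilon S(\omega)+C\epsilon^2}.
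$$

For (i), Hölder's inequality gives
$$
\operatorname{tr}(P\rho_\omega^{\otimes d})\le\big[(\operatorname{rank}P)^\epsilon(\operatorname{tr}\rho_\omega^{1+\epsilon})^d\big]^{1/(1+\epsilon)}.
$$
For (ii), let $P_\omega$ be the spectral projection of $\rho_\omega^{\otimes d}$ onto eigenvalues at least $e^{-\alpha'd}$. Its rank is at most $e^{\alpha'd}$, and the remaining eigenvalues sum to at most $e^{-\epsilon\alpha'd}(\operatorname{tr}\rho_\omega^{1-\epsilon})^d$. In both cases a small fixed $\epsilon>0$ proves the claim. ∎

We now show that the orthogonal projection $P_Q$ onto $Q$ acts on functions of $z$ as a sharp frequency filter.

**Proposition 3.4.** *Suppose $d^{-1}\log N\to\alpha\in[0,\infty]$, and let $k$ be a real function.*

*(i) If $\hat k\in C_c^\infty(\{S>\alpha\})$, then $\mathbb E\|P_Qk(z)\|^2+\sum_{j=1}^d\mathbb E\|P_Q(y_jk(z))\|^2\le Ce^{-cd}$.*

*(ii) Suppose $\alpha>0$ and $k=\lambda\sigma+k_0$, where $\lambda\in\mathbb R$ and $k_0$ is Schwartz. If $\widehat{k'}$ has compact support in $\{S<\alpha\}$, then $\mathbb E\operatorname{dist}^2(k(z),Q)=o(p_d)$.*

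*Proof.* (i) We have $k(z)=\frac1{2\pi}\int\hat k(\omega)e^{i\omega b}e_\omega\,d\omega$. Since $|y_j|\le1$, duality gives $\|P_Q(y_jk(z))\|\le\|P_{y_jQ}\,k(z)\|$. Condition on $Q$, and apply Minkowski's inequality and Lemma 3.3(i) with $\alpha<\alpha'<\min_{\operatorname{supp}\hat k}S$.

(ii) Let $\nu$ be the law of $\vartheta=(w,b)$. We regard $k(z)$, $\sigma(z)$ and $\phi(z)$ as elements $\mathbf k$, $\boldsymbol\sigma$ and $\boldsymbol\phi$ of $L^2(\nu;\mathcal H)$, whose norm we denote by $\|\cdot\|_\nu$. Operators on $L^2(\nu)$ act on this space through the variable $\vartheta$.

*Step 1: $\mathbf k$ is close to a map of low rank.* Choose $\alpha'<\alpha$ with $S<\alpha'$ on $I=\operatorname{supp}\widehat{k'}$, and write

$$
k(z)=k(0)+\frac1{2\pi}\int_I\frac{\widehat{k'}(\omega)}{i\omega}\,(e^{i\omega b}e_\omega-1)\,d\omega .
$$

As $|z|\le d+1$, the range $|\omega|<d^{-2}$ contributes $O(1/d)$. On the remaining range, $\int|\widehat{k'}/\omega|=O(\log d)$. Moving $\omega$ to the nearest point of a $d^{-2}$-net of $I$ changes $e_\omega$ by at most $1/d$.

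Let $X$ be the span of the constants and the ranges of $P_\omega$ over such a net with $O(d^2)$ points. Then $\dim X\le Cd^2e^{\alpha'd}$ and $\mathbb E\operatorname{dist}^2(k(z),X)=O(d^{-2}\log^2d)$. Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto the functions $\vartheta\mapsto\langle\mathbf k(\vartheta),Y\rangle$ with $Y\in X$. Its rank is at most $\dim X$, and it fixes $P_X\mathbf k$. Thus

$$
\|\mathbf k-\Pi\mathbf k\|_\nu^2\le\|\mathbf k-P_X\mathbf k\|_\nu^2=o(p_d). \tag{3.5}
$$

*Step 2: $\mathbf k$ is close to a superposition of neurons.* The functions $\int_{-1}^1M(b')\phi(\cdot+b')\,db'$ with bounded $M$ are dense in $L^2(\mathbb R)$. Indeed, suppose $\psi$ is orthogonal to all of them. Then the analytic function $b'\mapsto(\psi,\phi(\cdot+b'))_{\mathbb R}$ vanishes on $[-1,1]$, and hence everywhere. Since $\hat\phi\ne0$ almost everywhere, $\psi=0$.

Fix $\epsilon>0$. The set $\{k_0(\cdot+b):|b|\le1\}$ is compact in $L^2(\mathbb R)$. So there is a bounded kernel $M(b,b')$, piecewise constant in $b$ and independent of $d$, such that

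$$
\sup_{|b|\le1}\Big\|k_0(\cdot+b)-\int_{-1}^1M(b,b')\phi(\cdot+b')\,db'\Big\|_{\mathbb R}\le\epsilon .
$$

This kernel defines an operator $M$ on $L^2(\nu)$ that acts on the bias only and has norm independent of $d$. The density bound for $w\cdot x$ gives

$$
\|\mathbf k-\lambda\boldsymbol\sigma-M\boldsymbol\phi\|_\nu^2\le2p_d\epsilon^2. \tag{3.6}
$$

*Step 3: sampling.* The operators $\lambda\Pi$ and $\Pi M$ have squared Hilbert–Schmidt norms at most $C_\epsilon\dim X$. If $J_0$ and $J_1$ are their kernels, then

$$
\Pi(\lambda\boldsymbol\sigma+M\boldsymbol\phi)(\vartheta)=\int\big[J_0(\vartheta,\vartheta')\boldsymbol\sigma(\vartheta')+J_1(\vartheta,\vartheta')\boldsymbol\phi(\vartheta')\big]\,d\nu(\vartheta').
$$

Replace this integral by its empirical average over $\vartheta'=(w_i,b_i)$, $2\le i\le N$. The result lies in $Q$. Since $\sigma$ and $\phi$ are bounded, its mean squared error is at most $C_\epsilon\dim X/(N-1)$, which is exponentially small. Together with (3.5) and (3.6), this gives $\limsup p_d^{-1}\mathbb E\operatorname{dist}^2(k(z),Q)\le2\epsilon^2$. Let $\epsilon\to0$. ∎

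#### 3.2.3. The limit of the minimal loss

By rescaling its inner and outer weights, a neuron can turn the residual profile $\sigma''$ into

$$
G=\sigma''+\lambda z\phi+\lambda'\sigma,\qquad \hat G(\omega)=i\big(\omega\hat\phi+\lambda\hat\phi'-\lambda'\hat\phi/\omega\big)\quad(\omega\ne0). \tag{3.7}
$$

By Proposition 3.4, the other neurons remove the frequencies with $S<\alpha$. This suggests the definition

$$
H(\alpha)=\min_{\lambda,\lambda'\in\mathbb R}\ \frac{\int_{\{S>\alpha\}}\big(\omega\hat\phi+\lambda\hat\phi'-\lambda'\hat\phi/\omega\big)^2d\omega}{\int_{\mathbb R}\omega^2\hat\phi^2\,d\omega}.
$$

The function $H$ is nonincreasing and tends to $H(\infty)=0$. We write $H(\alpha-)$ for its left limit, with $H(0-)=H(0)$. At $\alpha=0$ the numerator is finite only when $\lambda'=0$, so

$$
H(0)=\min_\lambda\frac{\|\phi'+\lambda z\phi\|_{\mathbb R}^2}{\|\phi'\|_{\mathbb R}^2}. \tag{3.8}
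$$

**Theorem 3.5.** *Let $L=1$ and $d^{-1}\log N\to\alpha\in[0,\infty]$. Then*

$$
H(\alpha)\le\liminf\frac{\ell_*}{\ell_0}\le\limsup\frac{\ell_*}{\ell_0}\le H(\alpha-).
$$

*In particular, $\ell_*/\ell_0\to H(\alpha)$ for $\alpha=0$, for $\alpha=\infty$, and for all other $\alpha$ outside an at most countable set.*

*Proof.* By Lemma 3.2, it suffices to estimate $\mathbb E\operatorname{dist}^2(\sigma''(z),T_1+Q)$.

*Upper bound.* Every $G$ in (3.7) satisfies $G(z)-\sigma''(z)\in T_1$. For $\alpha=0$, the bound follows from (3.3) and (3.8).

For $\alpha>0$, take $0<\alpha'<\alpha$. The set $\{S\le\alpha'\}$ is a compact neighborhood of $0$. Choose an even $\zeta\in C_c^\infty(\{S<\alpha\})$ that equals $1$ on this set and satisfies $0\le\zeta\le1$. Define a real Schwartz function $G_+$ by $\hat G_+=(1-\zeta)\hat G$. Proposition 3.4(ii) applies to $k=G-G_+$, and so

$$
\limsup p_d^{-1}\mathbb E\operatorname{dist}^2(\sigma''(z),T_1+Q)\le\|G_+\|_{\mathbb R}^2\le\frac1{2\pi}\int_{\{S>\alpha'\}}|\hat G|^2 .
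$$

Minimize over $\lambda,\lambda'$, and let $\alpha'\uparrow\alpha$.

*Lower bound: test functions.* We may assume $\alpha<\infty$. Let $\mathcal D$ be the space of real $\psi$ with $\hat\psi\in C_c^\infty(\{S>\alpha\})$, and put $(\tau_1,\tau_2,\tau_3)=(\sigma,z\phi,\phi)$.

The functionals $(\tau_j,\cdot)_{\mathbb R}$ are linearly independent on $\mathcal D$. Indeed, if a combination $\tau$ annihilates $\mathcal D$, then the analytic function $\widehat{\tau'}$ vanishes on a nonempty open set, so $\tau$ is constant. Parity and $\sigma(\infty)\ne0$ then force all coefficients to vanish. Choose $\psi_1,\psi_2,\psi_3\in\mathcal D$ with $(\tau_i,\psi_j)_{\mathbb R}=\delta_{ij}$.

Let $\mathcal D_0\subset\mathcal D$ be the common kernel of the three functionals, and let $G_0$ be the $L^2(\mathbb R)$ projection of $\sigma''$ onto the closure of $\mathcal D_0$. Since $\sigma''-G_0$ annihilates $\mathcal D_0$, it acts on $\mathcal D$ as a real combination of the $\tau_j$. Thus $\hat G_0=\hat G+\lambda''\hat\phi$ almost everywhere on $\{S>\alpha\}$, for some $G$ as in (3.7) and some real $\lambda''$.

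As $\hat G$ is imaginary and $\hat\phi$ is real, $\|G_0\|_{\mathbb R}^2\ge H(\alpha)\|\sigma''\|_{\mathbb R}^2$. Given $\epsilon>0$, we can therefore choose $\psi_0\in\mathcal D_0$ with

$$
\|\psi_0\|_{\mathbb R}=1,\qquad(\sigma'',\psi_0)_{\mathbb R}^2\ge(H(\alpha)-\epsilon)\|\sigma''\|_{\mathbb R}^2 .
$$

*Lower bound: testing the residual.* Write $z=w\cdot y+t$, and note that $\mathbb Et^2\le d$. Fix $A>0$. Let $\mathcal E$ be the event on which

- $|w|^2\ge d/4$ and $|t|\le A\sqrt d$;
- $\|P_QY\|\le1/d$ for each test function $Y=\psi_j(z)$ with $0\le j\le3$, and each $Y=(\xi\cdot y)\psi_3(z)$ with $|\xi|=1$.

Hoeffding's inequality, Markov's inequality and Proposition 3.4(i) give $\mathbb P(\mathcal E^c)\le A^{-2}+o(1)$. On $\mathcal E$, the number $p$ of Lemma 3.1 satisfies $p\asymp d^{-1/2}$, with constants depending on $A$. The estimates below are uniform on $\mathcal E$.

Every affine function of $x$ is a combination of $1$, $z$ and $\xi\cdot y$ for some unit vector $\xi\perp w$. The optimal residual is therefore $R=(I-P_Q)R_1$, where

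$$
R_1=\sigma''(z)-\sum_{j=1}^3c_j\tau_j(z)-c_4(\xi\cdot y)\phi(z)
$$

for some coefficients $c_j$, which we must first bound. Put $\Lambda=1+\sum|c_j|$, so that $\|R_1\|\le C\Lambda$. For each test function $Y$ we have $\langle R,Y\rangle=\langle R_1,Y\rangle+O(\Lambda/d)$. With $c_0=0$, Lemma 3.1(ii) gives

$$
\begin{aligned}
p^{-1}\langle R,\psi_j(z)\rangle&=(\sigma'',\psi_j)_{\mathbb R}-c_j+o(\Lambda),\qquad 0\le j\le3,\\
p^{-1}\langle R,(\xi\cdot y)\psi_3(z)\rangle&=-\varsigma^2c_4+o(\Lambda).
\end{aligned}
$$

The left sides are bounded, because $\|R\|^2\le\|\sigma''(z)\|^2\le Cp$ and $\|Y\|^2\le Cp$. Hence $\Lambda\le C+o(\Lambda)$, so $\Lambda=O(1)$. The equation for $j=0$ now shows that, for large $d$,

$$
\|R\|^2\ge\frac{\langle R,\psi_0(z)\rangle^2}{\|\psi_0(z)\|^2}=p\big((\sigma'',\psi_0)_{\mathbb R}^2+o(1)\big)\ge(H(\alpha)-2\epsilon)\|\sigma''(z)\|^2\quad\text{on }\mathcal E .
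$$

Finally, Lemma 3.1(i) gives $\mathbb E[\|\sigma''(z)\|^2;\mathcal E^c]\le Cp_d\,\mathbb P(\mathcal E^c)+Ce^{-cd}$, with $C$ independent of $A$. Take expectations, use (3.3), and let $d\to\infty$, $A\to\infty$ and $\epsilon\to0$ in this order. ∎

**Corollary 3.6.** *Let $L=1$.*

*(i) If $\log N=o(d)$, then*

$$
\frac{\ell_*}{\ell_0}\to H(0)=1-\frac{\|\phi\|_{\mathbb R}^4}{4\|z\phi\|_{\mathbb R}^2\|\phi'\|_{\mathbb R}^2}.
$$

*The same limit is attained by the linear field*

$$
(\dot a_0,\dot a)=-\kappa d\,(a_0,a),\qquad(\dot w_i,\dot b_i)=-\frac{\lambda_*d}3(w_i,b_i),\qquad\lambda_*=\frac{\|\phi\|_{\mathbb R}^2}{2\|z\phi\|_{\mathbb R}^2}.
$$

*(ii) If $\phi$ is a multiple of a Gaussian, then $\ell_*/\ell_0\to0$ for every sequence of widths. Otherwise, $\ell_*/\ell_0\to0$ if and only if $d^{-1}\log N\to\infty$.*

*Proof.* Since $(\phi',z\phi)_{\mathbb R}=-\|\phi\|_{\mathbb R}^2/2$, the minimum in (3.8) is attained at $\lambda_*$ and has the stated value. By (3.4), the residual of the linear field is $-\frac d3\sum_ia_i(\phi'+\lambda_*z\phi)(z_i)$ up to a negligible term. Now (3.3) proves (i).

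If $\phi$ is Gaussian, then $H(0)=0$ and so $H\equiv0$. Conversely, suppose $H(\alpha)=0$ for some finite $\alpha$. Then some $\hat G$ in (3.7) vanishes on a nonempty open set. By analyticity $G'=0$, and since $G$ is odd, $G=0$. Letting $z\to\infty$ gives $\lambda'=0$. Thus $\phi'=-\lambda z\phi$, and $\phi$ is Gaussian. Part (ii) follows by applying Theorem 3.5 along subsequences on which $d^{-1}\log N$ converges in $[0,\infty]$. ∎

The statement $H(0)\ge0$ is Heisenberg's inequality for $\phi$, and completing the square in (3.8) is its classical proof [5].

### 3.3. Analysis for deep networks

We now take $\sigma=\tanh$, fix $L\ge2$ and $K\ge1$, and assume $d\le N\le d^K$. The tangent space now depends on the output weights, so Lemma 3.2 is not available. Instead we test the residual against

$$
Y=\sum_{i=1}^Na_i\psi(z_i^L),\qquad\psi\in C_c^\infty(\mathbb R),\quad(\psi,\sigma'')_{\mathbb R}=1 .
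$$

Put $n_0=d$ and $n_l=N$ for $l\ge1$. Define

$$
q_l=N/\sqrt{n_{l-1}},\qquad \gamma_0=d,\qquad \gamma_l=q_l\gamma_{l-1}.
$$

All derivatives of the network used below are bounded by a power of $d$ depending only on $L$ and $K$. Events of probability $O(e^{-cd})$ are therefore negligible.

**Lemma 3.7.** *Uniformly over $x\in\Omega$ with $|x|^2\ge d/4$, and for large $d$,*

$$
\mathbb E|\nabla v_\theta|^2\le C\gamma_L,\qquad\mathbb E(\Delta v_\theta)^2\le C\gamma_L^2/q_L,\qquad\mathbb EY^2\le Cq_L,\qquad\mathbb E[Y\Delta v_\theta]\ge c\gamma_L .
$$

*Proof.* Define

$$
\Gamma_l=\sum_j|\nabla h_j^l|^2,\qquad\Gamma_l^\parallel=\frac{|\sum_jh_j^l\nabla h_j^l|^2}{|h^l|^2}\le\Gamma_l,\qquad D_l=\sum_j(\Delta h_j^l)^2 .
$$

We show by induction that $|h^l|^2\ge n_l/4$ outside a negligible event, and that

$$
\mathbb E\Gamma_l\asymp\gamma_l,\qquad\mathbb E\Gamma_l^2=O(\gamma_l^2),\qquad\mathbb E\Gamma_l^\parallel=o(\gamma_l),\qquad\mathbb ED_l=o(\gamma_l^2). \tag{3.9}
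$$

For $l=0$ we have $\Gamma_0=d$, $\Gamma_0^\parallel=1$ and $D_0=0$.

For the inductive step, let $n=n_{l-1}$, and let $\mathbb E'$ denote expectation conditional on the first $l-1$ layers, with $|h^{l-1}|^2\ge n/4$. The neurons $z=w\cdot h^{l-1}+b$ of layer $l$ are conditionally i.i.d. We apply Lemma 3.1 with $w$ as the random vector and $h^{l-1}$ as the fixed one.

Part (i) shows that $|z|\le1$ has conditional probability $O(n^{-1/2})$. Since $\tanh^2(1)>1/2$, Hoeffding's inequality gives $|h^l|^2\ge N/4$ outside a negligible event. For Schwartz $k\ge0$, part (i) and Minkowski's inequality also give

$$
\mathbb E'\big[k(z)|\nabla z|^{2j}\big]\le Cn^{-1/2}\Gamma_{l-1}^j\quad(j=0,1,2),\qquad\mathbb E'\big[k(z)(\Delta z)^2\big]\le Cn^{-1/2}D_{l-1}. \tag{3.10}
$$

Next, split each vector $\partial_{x_i}h^{l-1}$ into its parts parallel and orthogonal to $h^{l-1}$. The squared lengths of the parallel parts sum to $\Gamma_{l-1}^\parallel$. Apply part (ii) to the orthogonal parts, and part (i) with polarization to the remaining terms. For any Schwartz $k$, this yields

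$$
\mathbb E'\big[k(z)|\nabla z|^2\big]=\frac{\bar p}3\,\Gamma_{l-1}\int k+n^{-1/2}\Big(o(\Gamma_{l-1})+O\big((\Gamma_{l-1}\Gamma_{l-1}^\parallel)^{1/2}\big)\Big),
$$

where $\bar p\asymp n^{-1/2}$ is the average of $p$ over the bias. By the inductive hypothesis and Cauchy–Schwarz,

$$
N\,\mathbb E\big[k(z)|\nabla z|^2\big]\asymp\gamma_l\qquad\text{whenever }\int k>0. \tag{3.11}
$$

Taking $k=\phi^2$ proves the first claim in (3.9).

Let $X_j=|\nabla h_j^l|=\phi(z^l_j)|\nabla z^l_j|$. By (3.10), with Cauchy–Schwarz for $i=1$, we have $\mathbb E'X_j^i\le Cn^{-1/2}\Gamma_{l-1}^{i/2}$ for $i=1,2,4$. Also $\Gamma_l=\sum X_j^2$, and $\Gamma_l^\parallel\le4(\sum X_j)^2/N$ outside a negligible event. Conditional independence gives

$$
\mathbb E\Gamma_l^2\le C(q_l+q_l^2)\gamma_{l-1}^2=O(\gamma_l^2),\qquad\mathbb E\Gamma_l^\parallel\le C(q_l+q_l^2)\gamma_{l-1}/N=o(\gamma_l).
$$

From $\Delta[\sigma(z)]=\sigma''(z)|\nabla z|^2+\phi(z)\Delta z$ and (3.10), we obtain $\mathbb ED_l\le Cq_l\gamma_{l-1}^2=C\gamma_l^2/q_l$. Since $q_l\to\infty$, the induction is complete.

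Averaging over $a$ gives the first three claims of the lemma. For the last one, with $z=z_1^L$,

$$
\mathbb E[Y\Delta v_\theta]=\frac N3\,\mathbb E\big[(\psi\sigma'')(z)|\nabla z|^2\big]+\frac N3\,\mathbb E\big[(\psi\phi)(z)\Delta z\big].
$$

The first term is at least $c\gamma_L$ by (3.11). By Lemma 3.1(i), the second is $O(q_L\mathbb ED_{L-1}^{1/2})=o(\gamma_L)$. ∎

The next lemma will make $Y$ almost orthogonal to every parameter derivative.

**Lemma 3.8.** *Let $k\in C_c^\infty(\mathbb R)$ satisfy $\int z^jk=0$ for $0\le j<J$. Let $z=w\cdot h^{L-1}+b$ be a neuron of the last hidden layer. If $X$ is a function of $x$ and of the parameters other than $(w,b)$, with $|X|\le1$, then $\mathbb E\langle k(z),X\rangle^2\le Cd^{-J}$.*

*Proof.* Draw $x,x'$ independently from $\mu^{\otimes d}$. Let $\mathsf G_l$ be the Gram matrix of $h^l(x)$ and $h^l(x')$, divided by $n_l$. We claim that $\mathsf G_l\succeq c_lI$ outside an event of probability $O(e^{-cd})$.

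For $l=0$, this follows from Hoeffding's inequality, since $\mathbb E\mathsf G_0$ is positive definite. Suppose it holds for $l-1$, and condition on $x,x'$ and the earlier layers. The vector $(z_j^l(x),z_j^l(x'))/\sqrt{n_{l-1}}$ is a sum of independent centered terms of size $O(n_{l-1}^{-1/2})$. Its covariance lies in a fixed compact set of positive definite matrices.

By the central limit theorem and compactness, both events $\{z_j^l(x)\ge1,\ \pm z_j^l(x')\ge1\}$ have probability at least $c$. On one of them, $|\omega h^l_j(x)+\omega'h^l_j(x')|\ge\tanh(1)(|\omega|+|\omega'|)$. Hence the conditional mean of $\mathsf G_l$ is at least $cI$, and Hoeffding's inequality proves the claim.

When $\mathsf G_{L-1}\succeq cI$, Fourier inversion and the bound $|\sin s/s|\le e^{-c\min(s^2,1)}$ give

$$
\big|\mathbb E_{w,b}\,k(z(x))k(z(x'))\big|\le C\iint|\hat k(\omega)\hat k(\omega')|\,e^{-cN\min(\omega^2+\omega'^2,\,1)}\,d\omega\,d\omega'\le CN^{-J},
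$$

because $|\hat k(\omega)|\le C|\omega|^J$ and $\hat k$ is integrable. Multiply by $|X(x)X(x')|\le1$, and average over $x,x'$ and the other parameters. ∎

**Theorem 3.9.** *Let $\sigma=\tanh$, $L\ge2$ and $K\ge1$. There is $c>0$ such that, for all large $d$, all widths $d\le N\le d^K$, and all measurable fields with $\mathbb E|V|^2\le d^K$,*

$$
\ell(V)\ge c\,\ell_0 .
$$

*Proof.* Fix an integer $J$, to be chosen below. The function $\sigma''$ has a triple pole at $i\pi/2$, whereas $1$, $\sigma$ and $\phi$ have at most double poles there. So $\sigma''$ is not a combination of these three functions with polynomial coefficients. By linear algebra, we can choose $\psi\in C_c^\infty(\mathbb R)$ with

$$
(\psi,\sigma'')_{\mathbb R}=1,\qquad\int z^j\psi\tau=0\quad\text{for }0\le j<J,\ \tau\in\{1,\sigma,\phi\}.
$$

Each component of $\nabla_\theta v_\theta$ is a combination of at most $N^2$ functions $\tau(z_j^L)X(x)$, with coefficients in $[-1,1]$ that do not depend on $x$. Here $\tau\in\{1,\sigma,\phi\}$, and $X$ depends only on the first $L-1$ layers and is bounded by a fixed power of $d$.

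We bound $\langle\psi(z_i^L),\tau(z_j^L)X\rangle$ by Lemma 3.8. If $i=j$, we take $k=\psi\tau$. If $i\ne j$, we take $k=\psi$ and absorb $\tau(z_j^L)$ into $X$. Summing over all terms and components gives

$$
\mathbb E|\langle Y,\nabla_\theta v_\theta\rangle|^2\le C_J\,d^{C_0-J},
$$

where $C_0$ depends only on $L$ and $K$. For $U=V-V_0$, the moment $\mathbb E|U|^2$ is polynomially bounded. A large enough $J=J(L,K)$ therefore gives $\mathbb E\langle Y,\nabla_\theta v_\theta\cdot U\rangle=o(1)$.

Since $\int s^2d\mu>1/4$, the set $\{|x|^2<d/4\}$ has exponentially small measure under $\mu^{\otimes d}$. The same holds under $|g|^2\mu^{\otimes d}$, which is a sum of $d$ product measures that each differ from $\mu^{\otimes d}$ in one factor. We may thus integrate Lemma 3.7 over $x$. Using (3.2) and $\gamma_L/q_L=\gamma_{L-1}\ge N\sqrt d$, we find

$$
\mathbb E\|r\|^2\le Cd\gamma_L=o(\gamma_L^2/q_L),\qquad\ell_0\le C\gamma_L^2/q_L .
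$$

Finally, (3.1) and Cauchy–Schwarz give

$$
\big(Cq_L\,\ell(V)\big)^{1/2}\ge\mathbb E\langle Y,\Delta v_\theta+r-\nabla_\theta v_\theta\cdot U\rangle\ge c\gamma_L-o(\gamma_L).
$$

Hence $\ell(V)\ge c\gamma_L^2/q_L\ge c\,\ell_0$. ∎

## 4. Examples

Throughout this section, $L=1$.

### 4.1. Hyperbolic tangent

For $\phi=\operatorname{sech}^2$, the substitution $s=\tanh z$ gives $\|\phi\|_{\mathbb R}^2=4/3$ and $\|\phi'\|_{\mathbb R}^2=16/15$. Integrating $\phi''=4\phi-6\phi^2$ against $z^2$, and using $\int z^2\phi=\pi^2/6$, gives $\|z\phi\|_{\mathbb R}^2=(\pi^2-6)/9$. Thus

$$
H(0)=\frac{4\pi^2-39}{4\pi^2-24}\approx0.0309,\qquad\sqrt{H(0)}\approx0.176,\qquad\lambda_*=\frac6{\pi^2-6}.
$$

The limit is the same for one neuron, for $d^{100}$ neurons and for $e^{\sqrt d}$ neurons.

### 4.2. Error function

For $\sigma=\operatorname{erf}$ we have $\sigma''=-2z\sigma'$. When $\beta\equiv1$ and $F=\Delta$, the field $(\dot w_i,\dot b_i)=-2|w_i|^2(w_i,b_i)$, with the output layer fixed, has zero residual everywhere. This is the classical self-similar solution of the heat equation. Corollary 3.6 shows that the relative loss still tends to zero with the Dirichlet factor and a nonlinearity. Up to scaling, no other activation satisfying Assumption B achieves this at width $e^{O(d)}$.

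### 4.3. Error growth for the heat equation

Suppose that $\phi$ is not Gaussian and $N\le e^{Cd}$. For large $d$, Lemma 3.2 and Theorem 3.5 give

$$
\ell_*\ge cNd^{3/2}\ge c\,d^{3/2}\,\mathbb E\|u_\theta\|_{L^2(\Omega)}^2 .
$$

The small-residual hypothesis of [7, Assumption 2] therefore fails for these models on the cube.

The residual also appears in the solution error. Take $F=\Delta$, the Dirichlet factor, and a locally Lipschitz field $V$ on $\mathbb R^m$ with flow $\theta_t$ starting from $\theta$. Each $u_\theta$ lies in the domain of the Dirichlet Laplacian. Hence $(u_{\theta_t}-e^{t\Delta}u_\theta)/t$ converges to the residual in $L^2(\Omega)$ as $t\downarrow0$. By Fatou's lemma,

$$
\liminf_{t\downarrow0}\ t^{-2}\,\mathbb E\|u_{\theta_t}-e^{t\Delta}u_\theta\|_{L^2(\Omega)}^2\ge\ell_* .
$$

These bounds do not conflict with the parabolic experiments in [7] or with [6], which use other parameter sets.

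## 5. Variations and Generalizations

**Other cubes.** Let $L=1$. Sampling from $[-R,R]^m$ with fixed $R>0$ amounts to replacing $\sigma$ by $\sigma(R\,\cdot)$ and multiplying the output by $R$. Assumptions A and B are preserved, and $H(0)$ is invariant under dilation. The limit in Corollary 3.6(i) is therefore the same for every fixed $R$.

**Random features at exponential width.** Suppose that $d^{-1}\log N\to\alpha$ and that $\{S=\alpha\}$ has measure zero, which holds for all but at most countably many $\alpha$. Then every nonzero real $k\in L^2(\mathbb R)$ satisfies

$$
\frac{\mathbb E\operatorname{dist}^2(k(z),Q)}{\mathbb E\|k(z)\|^2}\longrightarrow\frac{\int_{\{S>\alpha\}}|\hat k|^2}{\int_{\mathbb R}|\hat k|^2}.
$$

Indeed, by (3.3) and density, we may assume that $\hat k$ is smooth with compact support in $\{S\ne\alpha\}$. We then apply the two parts of Proposition 3.4 to the corresponding parts of $k$.

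Since $\lambda=0$ in this application, the proof also works with $Q$ replaced by the span of the random features $\phi(z_i)$, $i\ge2$. Part (i) uses only the dimension of $Q$ and its independence of $(w,b)$. So no independently chosen space of dimension $e^{(\alpha+o(1))d}$ has a smaller limiting error.

## 6. Conclusion and Future Work

For semilinear heat equations and one hidden layer, we have computed the best loss that neural control can reach on the parameter cube. At subexponential width it is a Heisenberg deficit, attained by weight decay. At exponential width it is governed by the entropy of a sinc kernel. To obtain a vanishing relative loss at a feasible width, one must change the activation, the architecture or the sampling distribution.

Several questions remain open. The constant in Theorem 3.9 is not explicit, and its proof needs a polynomial bound on the field. We do not know whether the Heisenberg deficit is the exact limit at every depth. We have not excluded jumps of $H$, which strict monotonicity of $S$ on $(0,\infty)$ would rule out. Residual architectures, cubes that shrink with the dimension, and lower bounds on the solution error at a fixed positive time also require further arguments.

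## Appendix A. Proof of Lemma 3.1

We use the standard Fourier method for local limit theorems. Let $\chi$ be the characteristic function of $y_1$. It is smooth, real and even, and it satisfies $|\chi(s)|\le e^{-c\min(s^2,1)}$. Put $\Psi(\omega,\eta)=\prod_i\chi(\omega w_i+\eta\xi_i)$. Then

$$
\mathbb E(\xi\cdot y)^jk(z)=\frac1{2\pi}\int\hat k(\omega)e^{i\omega t}\,(-i\partial_\eta)^j\Psi(\omega,0)\,d\omega .
$$

For $j\le4$, the derivative is a sum of at most $n^4$ products. In each product at most four factors are differentiated, and these are bounded by $1$. Since $|w|^2\ge n/4$ and $|w_i|\le1$, the derivative is bounded by $Cn^4e^{-cn\min(\omega^2,1)}$. The range $|\omega|>n^{-1/2}\log n$ therefore contributes $o(n^{-1/2})$.

On the remaining range we use $\log\chi(s)=-\varsigma^2s^2/2+O(s^4)$ and its differentiated forms. At $\eta=0$,

$$
\begin{aligned}
\log\Psi&=-\varsigma^2\omega^2|w|^2/2+O(n\omega^4),\\
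\partial_\eta\log\Psi&=-\varsigma^2\omega\,\xi\cdot w+O(\sqrt n\,|\omega|^3),\\
\partial_\eta^2\log\Psi&=-\varsigma^2+O(\omega^2).
\end{aligned}
$$

The three error terms are uniformly $o(1)$, and the third and fourth derivatives of $\log\Psi$ are $O(1)$. Hence $|\partial_\eta^j\Psi|\le C(1+n\omega^2)^2e^{-cn\omega^2}$, and integration proves (i).

If $\xi\perp w$, then $(-i\partial_\eta)^j\Psi=(m_j+o(1))e^{-\varsigma^2\omega^2|w|^2/2}$ for $j\le2$. On this range we also have $\hat k(\omega)=\int k+o(1)$. Evaluating the Gaussian integral proves (ii). ∎
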